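# Overlap in Place of Orthogonality: Minimax Adjustment for Additive Hidden Factors in Functional Regression

Claude

*Autonomous unpublished manuscript*

## Summary

We study the regression of images on covariates when each image also contains an additive hidden component, which may depend on the covariates, and an independent individual curve of unknown law. Existing adjustments restrict the coefficient function through orthogonality, sparsity or negative controls. We show that it is identified without these restrictions if the hidden component has all exponential moments and its laws in a few covariate groups have bounded density ratios. We then derive minimax rates, for bounded covariates and coefficients, in any separable Banach norm under a root-$n$ condition on sample means.

If the hidden component consists of finitely many separated batches, each present in every group and each adding its own mean and Gaussian noise, the rate is $n^{-1/2}$. For general hidden components with Weibull-type tail index $\theta\in(1,\infty]$, it is $(\log\log n/\log n)^{1-1/\theta}$. For a binary covariate and $K$ bounded batch shifts that may be arbitrarily close, with proportions above a small fixed constant, it is a power of $n$. This power is $n^{-1/10}$ when $K=2$; for larger $K$ we only bound the exponent. Finite-sample confidence sets shrink at the same rates.

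*Some key words:* Batch effect; Blind deconvolution; Functional response; Hidden confounding; Minimax rate; Simultaneous confidence band.

## 1. Introduction

Imaging studies pool subjects across scanners, protocols and recruitment phases. Recorded sources of heterogeneity can be included in a regression (Johnson et al., 2007). Unrecorded sources are more troublesome, because they may be associated with age or diagnosis. Huang & Zhu (2022) formulated this problem as a functional hybrid factor regression. An image is the sum of a covariate effect, hidden factors that may be correlated with the covariates, a smooth individual curve and measurement error. Their identifying condition is that the coefficient functions are orthogonal to the factor loadings.

The individual curve makes this problem harder than its genomic counterpart, since it looks like a factor. To illustrate, let $f_1,f_2$ be smooth orthonormal maps, let $W_1,W_2$ be standard normal, independent of each other and of $X$, and put
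$$Y=Xf_1+W_1f_1+W_2f_2 .$$
One reading has no covariate effect, a hidden factor $X+W_1$ with loading $f_1$, and individual curve $W_2f_2$. Another has effect $f_1$, a hidden factor $W_2$ with loading $f_2$, and individual curve $W_1f_1$. Both have one factor, whose loading is orthogonal to the effect. Orthogonality by itself therefore does not identify the effect.

Two lines of work address hidden heterogeneity. The first is surrogate variable analysis and its relatives (Leek & Storey, 2007). These methods assume that the effect is uncorrelated with the loadings (Lee et al., 2017), sparse (Sun et al., 2012; Wang et al., 2017), or zero on known control outcomes (Gagnon-Bartsch & Speed, 2012; Du et al., 2025). A diffuse disease effect that resembles a scanner effect satisfies none of these conditions. The second line treats the hidden variable as discrete. Saha et al. (2026) use proxies, and Jun & Zincenko (2026) give a sensitivity analysis. Kitamura & Laage (2018) allow unknown error laws but rely on component regression functions that are not parallel, whereas additive batches give parallel ones.

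Our aim is to determine what can be learned in the hybrid model when the shape of the effect and the law of the individual curve are unrestricted. We assume overlap: no value of the hidden component is overwhelmingly more likely in one covariate group than in another. Our main result is that finitely many separated additive batches can then be adjusted for at the root-$n$ rate, even in a case–control comparison. The batch labels, the batch effects and the number of batches need not be identifiable. We also find the minimax rates when discreteness or separation is dropped. One estimator, applied to the relevant class, is rate optimal in all three settings.

Several ideas come from earlier work. Bounded density ratios are standard in sensitivity analysis (Rosenbaum, 2002). It is known that the tails of an outcome can distinguish an effect from bounded selection (Janzing et al., 2011; D'Haultfœuille & Maurel, 2013; Howard & Pimentel, 2021). When the individual curve has light tails, our identification theorem is a version of that principle. We eliminate the unknown law by the cross-relation of blind channel identification (Xu et al., 1995). The closest statistical precedents are Gassiat & Rousseau (2016), who obtain root-$n$ rates for translation mixtures with unknown noise, and Gassiat et al. (2022), who use analytic continuation and obtain powers of $\log\log n/\log n$. They recover a latent distribution from dependent signal coordinates with independent noise. Here the noise has arbitrary spatial dependence, and the latent distribution is not recovered.

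## 2. Methods

### 2.1. *Hybrid model with overlap*

Images take values in a nonzero real separable Banach space $\mathbb E$, such as $L^2(\mathcal S)^J$ or $C(\mathcal S)^J$ for $J$ features on a compact template $\mathcal S$. Let $\mathbb U$ be the closed unit ball of its dual. We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and
$$Y=X^\top\beta+H+\eta,\qquad \eta\ \text{is independent of}\ (X,H).\tag{1}$$
The target is $\beta\in\mathbb E^p$. We write $\ell(\beta)\in\mathbb R^p$ for the componentwise action of $\ell$, and put $\|\beta\|=\sup_{\ell\in\mathbb U}|\ell(\beta)|$, where $|\cdot|$ is the Euclidean norm.

The model of Huang & Zhu (2022) with random factors is the case $H(s)=Z^\top\gamma(s)$. The intercept, individual curve and measurement error are collected in $\eta$. We do not require $H$ to be finite dimensional.

*Assumption 1.* We have $|X|\le1$. There are known Borel subsets $A_1,\dots,A_G$ of the unit ball, called cells, and $c_0>0$ with $\mathrm{pr}(X\in A_g)\ge c_0$ for all $g$. For every $u\in\mathbb R^p$, some pair $(g,h)$ satisfies
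$$\inf_{x\in A_g}u^\top x-\sup_{x\in A_h}u^\top x\ge c_0|u|.\tag{2}$$

For a binary covariate the cells are $\{0\}$ and $\{1\}$. In general, small neighbourhoods of $p+1$ affinely independent support points suffice. Let $\mu_g$ be the law of $H$ given $X\in A_g$.

*Assumption 2.* For some finite $\Lambda$, $\mu_g\le\Lambda\mu_h$ for all $g,h$.

For binary $X$, this says that $\mathrm{pr}(X=1\mid H)$ stays away from zero and one. The constant $\Lambda$ may be large, and no smoothness of the law of $H$ in $X$ is required.

*Assumption 3.* For a known $\kappa\ge4$, $\|\beta\|\le\kappa$ and $E\|\sum_{i=1}^m\varepsilon_iY_i\|\le\kappa m^{1/2}$ for all $m\ge1$, where the $\varepsilon_i$ are independent random signs.

In a Hilbert space the second condition follows from $E\|Y\|^2\le\kappa^2$. In $C(\mathcal S)^J$, with $\mathcal S$ Euclidean, it holds for some $\kappa$ if $Y$ has a square-integrable Hölder norm, by Dudley's entropy bound.

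We consider three classes of hidden components. Each satisfies Assumption 2.

**Separated batches, $\mathcal G_N$.** There is a hidden label $Z$ with finitely many values. Given $(X,Z)$, $H$ is Gaussian with mean $\gamma_Z$ and covariance $\Sigma_Z$, which may be zero. Write $\Sigma(\ell)$ for the variance of $\ell$, and measure covariances and their differences by the supremum over $\mathbb U$. For a positive integer $N$, all $g$, all $k$ and all $j\neq k$,
$$\pi_{gk}=\mathrm{pr}(Z=k\mid X\in A_g)\ge\frac1N,\qquad \|\gamma_k\|+\|\Sigma_k\|\le N,\qquad \|\gamma_k-\gamma_j\|+\|\Sigma_k-\Sigma_j\|\ge\frac1N .$$
Thus each scanner adds its own bias field and its own spatially correlated noise. After identical batches are merged, every finite collection of such batches with all $\pi_{gk}>0$ lies in some $\mathcal G_N$.

**General hidden factors, $\mathcal T_\theta$.** For fixed $\Lambda>1$, $B>0$ and $\theta\in(1,\infty]$, Assumption 2 holds and
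$$\Big(\int|\ell|^j\,d\mu_g\Big)^{1/j}\le Bj^{1/\theta}\qquad(j\ge1;\ \ell\in\mathbb U;\ g=1,\dots,G).$$
The value $\theta=2$ gives sub-Gaussian factors, and $\theta=\infty$ gives bounded factors.

**Weak batches, $\mathcal W_K$.** Here $X\in\{0,1\}$ and $H=\gamma_Z$, with $Z\in\{1,\dots,K\}$, $\|\gamma_k\|\le1$ and $\mathrm{pr}(Z=k\mid X)\ge\delta$ for a fixed $\delta\in(0,1/K]$. The $\gamma_k$ may be arbitrarily close or equal.

The same symbols denote the collections of laws $(\mu_1,\dots,\mu_G)$ that have the stated form and satisfy the stated constraints.

### 2.2. *Estimation procedure*

Let $\mathcal H$ be one of the three classes.

**Step 1: characteristic functions of residuals.** For $b\in\mathbb E^p$ and $\ell\in\mathbb U$, define
$$\psi_g(b,\ell)=E\big\{1(X\in A_g)e^{i\ell(Y-X^\top b)}\big\},\qquad p_g=\psi_g(b,0).$$
Estimate these quantities by sample means.

**Step 2: elimination of the individual curve.** Write $\mathcal F\mu(\ell)=\int e^{i\ell}d\mu$. By (1), $\psi_g(\beta,\ell)=p_g\,\mathcal F\mu_g(\ell)\,Ee^{i\ell(\eta)}$, and the last factor is common to all cells. Hence the contrast
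$$D(b,\nu)=\max_{g,h}\sup_{\ell\in\mathbb U}\big|p_h\psi_g(b,\ell)\mathcal F\nu_h(\ell)-p_g\psi_h(b,\ell)\mathcal F\nu_g(\ell)\big|\tag{3}$$
vanishes at $(b,\nu)=(\beta,\mu)$. Let $D_n$ be its sample version.

**Step 3: minimization.** Let $(\hat\beta,\hat\nu)$ minimize $D_n(b,\nu)$, to within $n^{-1/2}$, over $\|b\|\le\kappa$ and $\nu\in\mathcal H$. Restricting the search to a countable dense subset gives a measurable choice.

### 2.3. *Other issues in estimation*

**Unknown number of batches.** Let $(\tilde\beta,\tilde\nu,\tilde N)$ minimize
$$D_n(b,\nu)+Nn^{-1/2}\tag{4}$$
to within $n^{-1/2}$, over $\|b\|\le\kappa$, $N\ge1$ and $\nu\in\mathcal G_N$. This estimator does not use the number of batches, their separation or the overlap constant.

**Grids and smoothing.** For images on $n_v$ grid points, take $\mathbb E=\mathbb R^{Jn_v}$ with the root-mean-square norm. If the pointwise second moments are bounded, $\kappa$ does not grow with $n_v$. A fixed linear smoother preserves model (1), with $\beta$ replaced by its smoothed version.

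### 2.4. *Inference procedure*

For $0<\alpha<1$, put $z_\alpha=4[16\kappa+1+\{2\log(G/\alpha)\}^{1/2}]$ and
$$\mathcal C_\alpha=\{b:\ \|b\|\le\kappa,\ D_n(b,\nu)\le z_\alpha n^{-1/2}\text{ for some }\nu\in\mathcal H\}.\tag{5}$$
A hypothesis about $\beta$ is rejected if no element of $\mathcal C_\alpha$ satisfies it. In $C(\mathcal S)^J$, the pointwise infimum and supremum over $\mathcal C_\alpha$ form a band that is simultaneous over covariates, features and locations.

## 3. Asymptotic properties

All proofs are in the Appendix.

**Identification.** The first result places no condition on the law of $\eta$.

**Theorem 1.** *Consider two specifications of model (1) that satisfy Assumptions 1 and 2 with the same cells. Suppose that in both, $Ee^{t\ell(H)}<\infty$ for all $t\in\mathbb R$ and $\ell\in\mathbb U$.*

*(i) If they give the same law of $(X,Y)$, they have the same $\beta$.*

*(ii) This fails if the exponential moments are required only for $t$ near zero. It also fails if Assumption 2 is weakened to mutual absolute continuity.*

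In particular, overlap excludes the Gaussian linear confounding in the first reading of the example in § 1.

**Asymptotics of the estimation procedure.** Fix a law of $X$ satisfying Assumption 1. Let
$$R_n(\mathcal H)=\inf_{\bar\beta}\sup E\|\bar\beta-\beta\|,$$
where the infimum is over all estimators. The supremum is over all specifications of (1) that satisfy Assumption 3 and have hidden component in $\mathcal H$. Constants depend only on $p,G,c_0,\kappa$ and the constants defining $\mathcal H$. They do not depend on $\mathbb E$.

**Theorem 2.** *Under Assumptions 1 and 3, the following hold for every $N$.*

*(i) $R_n(\mathcal G_N)\asymp n^{-1/2}$, and $\hat\beta$ attains this rate.*

*(ii) The estimator defined by (4) satisfies $\|\tilde\beta-\beta\|=O_p(n^{-1/2})$, uniformly over $\mathcal G_N$.*

There is no rank, eigengap or genericity condition. The effect may be proportional to a batch effect. The individual curve may be skewed or multimodal, and may vary mainly along the batch effects. The bound is uniform even near specifications where the batches are independent of $X$ and so cannot be distinguished from $\eta$.

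**Theorem 3.** *Under Assumptions 1 and 3, for $\theta\in(1,\infty]$,*
$$R_n(\mathcal T_\theta)\asymp\Big(\frac{\log\log n}{\log n}\Big)^{1-1/\theta},$$
*and $\hat\beta$ attains this rate. The lower bound holds with one hidden factor, a known loading and a suitable known law of $\eta$. That law can be Gaussian when $\theta>2$.*

Thus the number of continuous hidden factors, which may be infinite, does not affect the worst-case rate.

**Theorem 4.** *Under Assumptions 1 and 3, with binary $X$ and $K\ge2$, the following hold.*

*(i) There is a rational number $r=r(K,\delta)\in[1,2K^2-1]$ such that $R_n(\mathcal W_K)\asymp n^{-1/(2r)}$, and $\hat\beta$ attains this rate.*

*(ii) There is $\delta_K>0$ such that $r\ge4K-3$ whenever $\delta\le\delta_K$.*

*(iii) If $K=2$ and $\delta\le0.09$, then $R_n(\mathcal W_2)\asymp n^{-1/10}$.*

For a scalar response with known Gaussian noise, each group's mixing distribution can be estimated at rate $n^{-1/(4K-2)}$ (Heinrich & Kahn, 2018; Wu & Yang, 2020). Comparing the means of their upper $\delta$-fractions estimates $\beta$ at that rate. Part (ii) shows that an unknown noise law makes the problem strictly harder.

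**Asymptotics of the inference procedure.**

**Theorem 5.** *Let Assumptions 1 and 3 hold, let the hidden component belong to the class $\mathcal H$ used in (5), and let $\rho_n$ be the corresponding rate in Theorem 2, 3 or 4. For every $n\ge3$, with probability at least $1-\alpha$,*
$$\beta\in\mathcal C_\alpha,\qquad\sup_{b\in\mathcal C_\alpha}\|b-\beta\|\le C_\alpha\rho_n .$$

## 4. Discussion

The assumptions that carry these results are additivity, independence of the individual curve, and overlap. For binary $X$, overlap is the positivity condition that would be assumed if the hidden component were observed. None of these assumptions concerns the shape of $\beta$. They are partly testable, since an empty $\mathcal C_\alpha$ rejects the model at level $\alpha$.

The three rates separate identification from useful estimation. Overlap identifies the effect under all the light-tailed hidden factors considered here, but in general only logarithmic accuracy is possible. Finitely many batch shifts give a power of $n$, and separation gives the parametric rate.

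Several questions remain. We have not determined $r$ for $K\ge3$. The minimization in § 2.2 is not convex, and we provide no efficient algorithm or numerical study. The confidence sets are conservative, and we claim no Gaussian limit. Finally, batches that rescale the individual curve are outside model (1) in general, because the cancellation in (3) no longer occurs.

## Appendix

### A.1. *Preliminary lemmas*

The letters $c$ and $C$ denote positive constants that may change from line to line. Let $f\in\mathbb E$ be a fixed unit vector, and let $X^{(1)}$ be the first coordinate of $X$. For lower bounds we use Le Cam's inequality: if two specifications give sample laws at total variation distance at most $1/2$, the minimax risk is at least one quarter of the distance between their coefficients.

**Lemma A1.** *Let $\xi_n=\sup|D_n(b,\nu)-D(b,\nu)|$, over $\|b\|\le\kappa$ and all collections of laws $\nu$. Under Assumptions 1 and 3, $\mathrm{pr}(\xi_n>z_\alpha n^{-1/2})\le\alpha$ and $E\xi_n\le Cn^{-1/2}$.*

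*Proof.* Let $e_g$ be the supremum over $b$ and $\ell$ of the error in estimating $\psi_g(b,\ell)$. Every factor in (3) has modulus at most one, so $\xi_n\le4\max_ge_g$.

The contraction inequality states that $E\sup_t|\sum_i\varepsilon_i\phi_i(t_i)|\le2E\sup_t|\sum_i\varepsilon_it_i|$ for 1-Lipschitz functions with $\phi_i(0)=0$ (Ledoux & Talagrand, 1991, Theorem 4.12). Apply it, after symmetrization, to $1(X_i\in A_g)\sin t_i$ and $1(X_i\in A_g)(\cos t_i-1)$. Here $t_i=\ell(Y_i)-v^\top X_i$ with $|v|\le\kappa$, so $E\sup|\sum_i\varepsilon_it_i|\le2\kappa n^{1/2}$. Each function contributes at most $8\kappa n^{-1/2}$, and the indicator contributes at most $n^{-1/2}$. Hence $Ee_g\le(16\kappa+1)n^{-1/2}$.

Changing one observation changes $e_g$ by at most $2/n$. The bounded differences inequality gives $\mathrm{pr}(e_g>Ee_g+xn^{-1/2})\le e^{-x^2/2}$. Sum over $g$. ∎

Since $D(\beta,\mu)=0$,
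$$D(\hat\beta,\hat\nu)\le2\xi_n+n^{-1/2}.\tag{A1}$$
It remains to bound $\|\beta-b\|$ in terms of $D(b,\nu)$. Fix $(b,\nu)$ and $\ell\in\mathbb U$. Put $u=\ell(\beta-b)$, choose $(g,h)$ by (2), and define
$$M_g(z)=E\big[e^{z\{\ell(H)+u^\top X\}}\mid X\in A_g\big],\qquad L_g(z)=\int e^{z\ell}d\nu_g,\qquad F=M_gL_h-M_hL_g .$$
These functions are entire in every application below.

**Lemma A2.** *(i) For $|t|\le1$, $c_0^2\,|Ee^{it\ell(\eta)}|\,|F(it)|\le D(b,\nu)$. Under Assumption 3, with $t_0=1/(2\kappa)$,*
$$\sup_{|t|\le t_0}|F(it)|\le2c_0^{-2}D(b,\nu).\tag{A2}$$
*(ii) Suppose that $\mu$ and $\nu$ satisfy Assumption 2 and $u\ne0$. At $t_u=\log(2\Lambda^2)/(c_0|u|)$,*
$$F(t_u)\ge e^{-t_u|u|}\,L_g(t_u)\int e^{t_u\ell}d\mu_h>0.\tag{A3}$$

*Proof.* Independence gives $\psi_g(b,t\ell)=p_gM_g(it)Ee^{it\ell(\eta)}$, which proves the first inequality. For $|t|\le t_0$, it also gives $|Ee^{it\ell(\eta)}|\ge|Ee^{it\ell(Y)}|\ge1-|t|E\|Y\|\ge1/2$.

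For (ii), let $x_0=\sup_{x\in A_h}u^\top x\ge-|u|$. By (2) and overlap, for $t\ge0$,
$$M_g(t)\ge\Lambda^{-1}e^{t(x_0+c_0|u|)}\!\int e^{t\ell}d\mu_h,\qquad M_h(t)\le e^{tx_0}\!\int e^{t\ell}d\mu_h,\qquad L_h(t)\ge\Lambda^{-1}L_g(t).$$
Substitute these into $F$ and use $\Lambda^{-2}e^{c_0|u|t_u}=2$. ∎

**Lemma A3.** *Let Assumptions 1 and 3 hold, with $\mu,\nu\in\mathcal T_\theta$ and $\|b\|\le\kappa$. If $D(b,\nu)\le\epsilon$ and $\epsilon>0$ is sufficiently small, then*
$$\|\beta-b\|\le C\Big\{\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\Big\}^{1-1/\theta}.$$

*Proof.* Put $a=1-1/\theta$. Let $m$ be the largest integer with $2c_0^{-2}\epsilon\le m^{-2m}$, so that $m\asymp\log(1/\epsilon)/\log\log(1/\epsilon)$. Let $R=m^a$ and $A=(2eB)^{1/a}$. From $j!\ge(j/e)^j$ and $(x/j)^j\le e^x$,
$$\int e^{R|\ell|}d\mu_g\le1+\sum_{j\ge1}2^{-j}(Am/j)^{aj}\le1+e^{aAm}.$$
The same bound holds for $\nu_g$, and $|u|\le2\kappa$. Thus $|F(z)|\le e^{C_1m}$ for $|z|\le R$.

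Let $T$ be the Taylor polynomial of $F$ at zero of degree $m-1$. Cauchy's estimates give $|F(z)-T(z)|\le2e^{C_1m}(|z|/R)^m$ for $|z|\le R/2$. Bernstein's growth inequality for polynomials gives
$$\sup_{|z|\le R'}|T(z)|\le(3R'/t_0)^m\sup_{|t|\le t_0}|T(it)|\qquad(R'\ge t_0).$$
Together with (A2), these imply, for $t_0\le R'\le R/2$,
$$\sup_{|z|\le R'}|F(z)|\le(3R'/t_0)^m m^{-2m}+4e^{C_1m}(3R'/R)^m .$$

Let $C_2=2\kappa+2B$. Take $R'=cR\le m$, with $c$ small enough that the second term is at most $e^{-C_2m}/3$. For large $m$ the first term obeys the same bound. If $u\neq0$ and $t_u\le R'$, then (A3) and Jensen's inequality give $F(t_u)\ge e^{-C_2m}$, a contradiction. Therefore $|u|\le Cm^{-a}$. Take the supremum over $\ell$. ∎

**Lemma A4.** *For each $m$ there is $c_m>0$ with the following property. If $Q_1,\dots,Q_m$ are bounded real polynomials of degree at most two on a convex set, then some point $x$ of the set satisfies $|Q_j(x)|\ge c_m\sup|Q_j|$ for all $j$.*

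*Proof.* Discard zero polynomials and normalize each supremum to one. Choose $x_j$ with $|Q_j(x_j)|\ge1/2$, and pull the polynomials back to the standard simplex by $t\mapsto\sum_jt_jx_j$. The polynomial functions of degree at most two on this simplex with supremum norm in $[1/2,1]$ form a compact set. A product of them is never identically zero, so its supremum norm is at least some $c_m>0$. Where the product attains that norm, every factor has modulus at least $c_m$, since all have modulus at most one. ∎

The next lemma isolates one Gaussian term by differential operators, a device used by Liu & Moitra (2021). The other terms may be arbitrarily close to one another. Write $|P|$ for the Euclidean norm of the coefficients of a polynomial.

**Lemma A5.** *Let $\Phi(t)=\sum_{j=0}^mP_j(t)e^{q_j(t)}$, where the $P_j$ are complex polynomials of degree at most one and $q_j(t)=ia_jt-s_jt^2/2$. Suppose that $|(a_j,s_j)|\le C_1$ for all $j$, and $|(a_j,s_j)-(a_0,s_0)|\ge c_1$ for $j\ge1$. Then $|P_0|\le C\sup_{|t|\le t_0}|\Phi(t)|$, where $C$ depends only on $m,c_1,C_1,t_0$.*

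*Proof.* Put $\mathcal L_j=(d/dt-q_j')^{2^j}$ and $\mathcal L=\mathcal L_m\cdots\mathcal L_1$. We have
$$(d/dt-q_j')(Pe^{q})=\{P'+(q'-q_j')P\}e^{q}.$$
Each first-order operator therefore raises polynomial degrees by at most one. Before $\mathcal L_j$ is applied, all degrees are at most $2^j-1$, so $\mathcal L_j$ annihilates term $j$. Hence $\mathcal L\Phi=\tilde Pe^{q_0}$, where $\tilde P$ depends linearly on $P_0$.

This linear map is injective. Indeed, $q_0'-q_j'$ is a nonzero polynomial, so $P'+(q_0'-q_j')P\ne0$ whenever $P\ne0$. The map depends continuously on parameters in a compact set, so $|\tilde P|\ge c|P_0|$.

Fix a smooth function $\chi\ge0$, not identically zero, supported in $(-t_0,t_0)$. Integration by parts gives
$$c|\tilde P|^2\le\int\chi\,|\tilde Pe^{q_0}|^2=\int\chi\,\overline{\tilde Pe^{q_0}}\;\mathcal L\Phi\le C|\tilde P|\sup_{|t|\le t_0}|\Phi(t)|.\qquad∎$$

### A.2. *Proof of Theorem 1*

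Let the two specifications have parameters $(\beta,\mu)$ and $(b,\nu)$, and take $\Lambda$ valid for both. The second gives $D(b,\nu)=0$. A characteristic function is nonzero near the origin, so Lemma A2(i), applied to the first, shows that $F(it)=0$ for small $t$. Since $F$ is entire, it vanishes identically. By (A3), $\ell(\beta-b)=0$. As $\ell$ is arbitrary, $\beta=b$.

For (ii), let $W$ be independent of $X$ and take $\eta=0$. The specification $\beta=0$, $H=(X^{(1)}+W)f$ gives the same data as $\beta=(f,0,\dots,0)$, $H=Wf$. If $W$ is standard Laplace, both satisfy Assumption 2 with $\Lambda=e^2$ and have exponential moments near zero. If $W$ is standard normal, both have all exponential moments and mutually absolutely continuous cell laws. ∎

### A.3. *Proof of Theorem 2*

We show that, when the true hidden component and $\nu$ belong to $\mathcal G_N$ and $\|b\|\le\kappa$,
$$\|\beta-b\|\le CD(b,\nu).\tag{A4}$$
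Denote the parameters of $\nu$ by $\pi'_{gj},\gamma'_j,\Sigma'_j$. Each specification has at most $N$ batches.

*Step 1: choice of a projection.* For each pair of true batches, one of the polynomials $\ell\mapsto\ell(\gamma_k-\gamma_{k'})$ and $\ell\mapsto\Sigma_k(\ell)-\Sigma_{k'}(\ell)$ has supremum norm at least $1/(2N)$ on $\mathbb U$. The same holds for each pair of batches of $\nu$. Apply Lemma A4 to these polynomials and to the $p$ components of $\ell\mapsto\ell(\beta-b)$. We obtain $\ell\in\mathbb U$ such that $|u|\ge c\|\beta-b\|$ and each of the planar sets
$$\{x_k=(\ell(\gamma_k),\Sigma_k(\ell))\},\qquad\{x'_j=(\ell(\gamma'_j),\Sigma'_j(\ell))\}$$
has pairwise distances at least $c$.

*Step 2: an isolated sum.* Apply Lemma A4 on the unit disc to the linear forms given by the differences within each set. This yields $v$ with $|v|\le1$ such that the numbers $v^\top x_k$ are separated by a constant, and so are the numbers $v^\top x_j'$. Relabel so that $k=1$ and $j=1$ are the maximizers. Then
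$$|x_1+x_1'-x_k-x_j'|\ge v^\top(x_1-x_k)+v^\top(x_1'-x_j')\ge c\qquad\text{for }(k,j)\neq(1,1).$$

*Step 3: a local inequality.* Put $m_{gk}=E(u^\top X\mid X\in A_g,Z=k)$. Expanding $e^{itu^\top X}$ to first order gives, uniformly for $|t|\le t_0$,
$$F(it)=\sum_{k,j}P_{kj}(t)e^{q_{kj}(t)}+O(|u|^2).$$
Here $q_{kj}(t)=iat-st^2/2$ with $(a,s)=x_k+x_j'$, and
$$P_{kj}(t)=\pi_{gk}\pi'_{hj}(1+itm_{gk})-\pi_{hk}\pi'_{gj}(1+itm_{hk}).$$
By Step 2, Lemma A5 and (A2), $|P_{11}|\le C\{D(b,\nu)+|u|^2\}$. Write $P_{11}(t)=a_0+ita_1$. Then, by (2),
$$a_1-a_0m_{h1}=\pi_{g1}\pi'_{h1}(m_{g1}-m_{h1})\ge N^{-2}c_0|u| .$$
Since $|m_{h1}|\le2\kappa$, it follows that
$$|u|\le C\{D(b,\nu)+|u|^2\}.\tag{A5}$$

*Step 4: removal of the quadratic term.* The class $\mathcal G_N$ is contained in $\mathcal T_2$ with $\Lambda=N+1$ and $B=2N$. By Lemma A3, there is $\epsilon_0>0$ such that $D(b,\nu)\le\epsilon_0$ forces $C|u|\le1/2$ in (A5). This proves (A4) when $D(b,\nu)\le\epsilon_0$. Otherwise (A4) follows from $\|\beta-b\|\le2\kappa$.

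The upper bound in (i) follows from (A1), (A4) and Lemma A1. For the lower bound, take $H=0$ and $\eta=\zeta f$ with $\zeta$ standard normal. Compare $\beta=0$ with $\beta=(n^{-1/2}f,0,\dots,0)$. The Kullback–Leibler divergence of the samples is at most $1/2$, so Pinsker's and Le Cam's inequalities apply.

For (ii), compare the minimizer of (4) with the truth. On the event $\xi_n\le z_\alpha n^{-1/2}$,
$$\tilde N\le N'=\lceil N+1+z_\alpha\rceil,\qquad D(\tilde\beta,\tilde\nu)\le(N+1+2z_\alpha)n^{-1/2}.$$
The classes increase with $N$, so (A4) applies in $\mathcal G_{N'}$. Thus $\|\tilde\beta-\beta\|\le C_\alpha n^{-1/2}$ with probability at least $1-\alpha$. ∎

### A.4. *Proof of Theorem 3*

By Lemma A1, $\xi_n\le n^{-1/4}$ except with probability at most $Cn^{-1/4}$. The upper bound follows from (A1), Lemma A3 and $\|\hat\beta-\beta\|\le2\kappa$.

For the lower bound we imitate a shift, up to $m$ moments, by a bounded change of density. Let $L=10m$ and $w_v(y)=e^{-|y+v|}$ for $|v|\le1$. Let $W$ have density $w_0/I$ on $[-L,L]$, where $I=\int_{-L}^Lw_0$. For a polynomial $Q$, put
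$$\lambda_v(Q)=\int_{-L-v}^{L-v}Qw_v-\int_{-L}^{L}Qw_v .$$
Let $Q_j(y)$ be the $j$th Legendre polynomial evaluated at $2y/L$, and define
$$d_v(y)=1(|y|\le L/2)\,L^{-1}\sum_{j=0}^m(2j+1)\lambda_v(Q_j)Q_j(y).$$
Orthogonality gives $\int Qd_v=\lambda_v(Q)$ whenever $\deg Q\le m$.

We have $|Q_j|\le1$ on $[-L/2,L/2]$ and $|Q_j|\le6^j$ on $[-L-1,L+1]$. The two ranges defining $\lambda_v$ differ by a set of length at most two, on which $w_v\le e^{1-L}$. Therefore
$$\sup_{y,v}|d_v(y)|/w_0(y)\le2e^{1-5m}6^m(m+1)^2\to0 .$$

For large $m$, $(w_v+d_v)/I$ is thus a probability density on $[-L,L]$ with the same first $m$ moments as $W-v$. Call its law $\mu^{(v)}$. Its ratio to the density of $W$ lies between $e^{-|v|}-o(1)$ and $e^{|v|}+o(1)$. Put $v_0=\min\{1,(\log\Lambda)/4\}$. For large $m$, any two mixtures of the laws $\mu^{(v)}$ with $|v|\le v_0$ have density ratio at most $\Lambda$.

Let $a=1-1/\theta$ and $s=cm^{-a}$. Take $\eta=\zeta f$, where $\zeta$ has density $\rho$, and compare
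$$\beta=0,\ \ H=sWf\qquad\text{with}\qquad\beta=(sv_0f,0,\dots,0),\ \ H=sW'f,$$
where $W'$ has law $\mu^{(v_0X^{(1)})}$ given $X$. In both cases, the conditional $j$th moment of $\|H\|$ has $j$th root at most $Cs\min(j,m)\le Ccj^{1/\theta}$. Both hidden components therefore lie in $\mathcal T_\theta$ when $c$ is small. Assumption 3 holds for large $m$ if $E\zeta^2\le1$.

Given $X$, the variables $sW$ and $s(v_0X^{(1)}+W')$ have the same first $m$ moments and are bounded by $11ms$. By Taylor's formula in $L^1$, the total variation distance for one observation is at most
$$\frac{(11ms)^{m+1}}{(m+1)!}\|\rho^{(m+1)}\|_1\le(30s)^{m+1}\|\rho^{(m+1)}\|_1 .$$

Take $\rho(y)$ proportional to $(\sin y/y)^4$. It has variance $3/4$ and exponential type four, so Bernstein's inequality gives $\|\rho^{(j)}\|_1\le4^j$. If $\theta>2$, so that $a>1/2$, we may instead take the standard normal density, for which $\|\rho^{(j)}\|_1\le(j!)^{1/2}$. In either case the distance is at most $e^{-cm\log m}$ for large $m$. This is at most $1/(2n)$ when $m=\lceil C\log n/\log\log n\rceil$ with $C$ large. Le Cam's inequality gives $R_n(\mathcal T_\theta)\ge sv_0/4$. ∎

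### A.5. *Proof of Theorem 4*

Index the cells by $0$ and $1$. Call $(\mu_0,\mu_1)$ *admissible* if $\mu_x$ puts weight $\pi_{xk}\ge\delta$ at $a_k\in[-1,1]$ for $k=1,\dots,K$, where the $a_k$ need not be distinct. For two admissible pairs and $u\in\mathbb R$, let $P$ be the translate of $\mu_1*\nu_0$ by $u$, and let $P'=\mu_0*\nu_1$. Put $m=2K^2$. For $\epsilon>0$, define
$$\omega(\epsilon)=\max\Big\{|u|:\ \Big|\int y^j\,d(P-P')\Big|\le\epsilon\ \text{ for }1\le j<m\Big\},$$
the maximum being over $u$ and both admissible pairs. The first moment gives $|u|\le4+\epsilon$, so the maximum is attained.

**Part (i).** Taking all atoms at zero shows that $\omega(\epsilon)\ge\epsilon$ for $\epsilon\le1$.

For an upper bound on $\omega$, assume by reflection that $u>0$. Let $S$ be the support of $P'$ and $s_0=\min S$. The support of $P$ is $S+u$. The polynomial
$$Q(y)=(y-s_0)\prod_{s\in S\setminus\{s_0\}}(y-s)^2$$
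has bounded coefficients and degree less than $m$. It vanishes on $S$ and is nonnegative on $S+u$. At the largest atom of $P$, whose mass is at least $\delta^2$, it is at least $u^{2|S|-1}$. Hence $\omega(\epsilon)\le C\epsilon^{1/(m-1)}$ for $\epsilon\le1$.

The constraints defining $\omega$ are polynomial inequalities, so $\omega$ is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function of one variable is asymptotic at zero to a constant times a rational power, by its Puiseux expansion (Bochnak et al., 1998). Thus $\omega(\epsilon)\asymp\epsilon^{1/r}$ as $\epsilon\to0$, for a rational $r\in[1,m-1]$.

Now project the true and candidate laws by $\ell\in\mathbb U$. This gives two admissible pairs, and $F(it)=\pm\int e^{ity}d(P-P')$. This function solves a monic differential equation of order $m$ with constant coefficients and characteristic roots in $i[-2-2\kappa,\,2+2\kappa]$. The map from initial values to the solution on $[-t_0,t_0]$ is linear, injective and continuous in the roots. Compactness and (A2) give
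$$\max_{j<m}|F^{(j)}(0)|\le C\sup_{|t|\le t_0}|F(it)|\le CD(b,\nu).$$
These derivatives are the moment differences. Using also $\|\beta-b\|\le2\kappa$, we obtain
$$\|\beta-b\|\le CD(b,\nu)^{1/r}.\tag{A6}$$
The upper risk bound follows from (A1), Lemma A1 and Jensen's inequality.

For the lower bound, take a maximizer in $\omega(\epsilon)$, with $\epsilon$ small enough that $|u|\le1$. Along the line spanned by $f$, compare
$$\beta=u,\quad H\mid X=x\sim\mu_x,\quad\eta\sim\nu_0*N(0,1)$$
with
$$\beta=0,\quad H\mid X=x\sim\nu_x,\quad\eta\sim\mu_0*N(0,1).$$
Both satisfy Assumption 3 because $\kappa\ge4$. The laws of $Y$ given $X=0$ are equal. Given $X=1$, they are $P*N(0,1)$ and $P'*N(0,1)$.

Let $\phi$ be the standard normal density. For each $y$, interpolate $v\mapsto\phi(y-v)$ at the atoms of $P$ and $P'$, which are at most $m$ points of $[-3,3]$. Newton's formula bounds the coefficients of the interpolant by $C\bar\phi(y)$, where $\bar\phi(y)=\max_{j<m}\sup_{|v|\le3}|\phi^{(j)}(y-v)|$. The two densities therefore differ by at most $C\epsilon\bar\phi(y)$. Both are at least $\phi(|y|+3)$, and $\bar\phi(y)^2/\phi(|y|+3)$ is integrable. Their $\chi^2$ divergence is thus at most $C\epsilon^2$. Take $\epsilon=cn^{-1/2}$ and apply Le Cam's inequality.

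**Part (ii).** Put $q=2K-2$, and let $V$ be binomial with parameters $2q+1$ and $1/2$. Let $U$ have the law of $V/2$ given that $V$ is even, and let $U'$ have the law of $(V-1)/2$ given that $V$ is odd. A difference of order $2q+1$ annihilates polynomials of degree at most $2q$. Hence $U$ and $U'+1/2$ have the same first $2q=4K-4$ moments.

The generating polynomial of $U$ is proportional to $\sum_{j=0}^q\binom{2q+1}{2j}z^j$. At $z=-\tan^2\vartheta$, this equals $\cos\{(2q+1)\vartheta\}/\cos^{2q+1}\vartheta$. Its $q$ roots therefore correspond to $\vartheta_j=(2j-1)\pi/(4q+2)$, $j=1,\dots,q$. It follows that $U$ is a sum of $q$ independent Bernoulli variables with success probabilities $\cos^2\vartheta_j\in(0,1)$. By symmetry, $U'$ has the law of $q-U$.

Split each sum into two halves, $U=U_1+U_2$ and $U'=U_1'+U_2'$. All four variables have support $\{0,\dots,K-1\}$, with probabilities at least some $\delta_K>0$. For $K=2$ we may take $\delta_2=\sin^2(\pi/10)>0.09$.

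For small $s>0$, let $\mu_0,\nu_1,\mu_1,\nu_0$ be the laws of $sU_1,sU_2,sU_1',sU_2'$, respectively, and let $u=s/2$. The moments of $P$ and $P'$ agree up to order $4K-4$, and the remaining moments of order less than $m$ differ by $O(s^{4K-3})$. Thus $\omega(Cs^{4K-3})\ge s/2$, which gives $r\ge4K-3$.

**Part (iii).** By (ii), it suffices to prove that $\omega(\epsilon)\le C\epsilon^{1/5}$ for $K=2$ and $\epsilon\le1$. We use combinations of moments that are unaffected by the noise, as Hardt & Price (2015) did for Gaussian mixtures.

Let $\Delta_j$ be the $j$th cumulant of $\mu_1$ minus that of $\mu_0$. These differences are unchanged by a common translation, so place the atoms at $\pm a$, with $0\le a\le1$. Let the means be $m_x$ and the variances $v_x=a^2-m_x^2$. Put
$$\tau=m_1-m_0,\qquad s=m_1+m_0,\qquad V=v_0+v_1,\qquad\Omega=4V-s^2-\tau^2 .$$
We have $v_0-v_1=\tau s$, $v_x\ge2\delta a^2$ and $\tau^2+s^2\le4a^2$. Consequently
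$$V\ge|\tau s|+\delta(\tau^2+s^2).\tag{A7}$$
Under exponential tilting, $m_x'=v_x$ and $v_x'=-2m_xv_x$. Hence $\tau'=-\tau s$, $s'=V$ and $V'=s(\tau^2-V)$. Repeated differentiation of $\Delta_1=\tau$ gives
$$\Delta_2=-\tau s,\quad\Delta_3=\tau(s^2-V),\quad\Delta_4=\tau s\Omega,\quad\Delta_5=-\Delta_3\Omega+6\tau s^2(\tau^2-V).\tag{A8}$$

Tildes denote the corresponding quantities for $(\nu_0,\nu_1)$. Cumulants add under convolution and are polynomials in the moments, which are bounded. The constraints defining $\omega$ therefore imply
$$|u+\tau-\tilde\tau|\le\epsilon,\qquad|\Delta_j-\tilde\Delta_j|\le C\epsilon\quad(j=2,\dots,5).$$
We must bound $d=\tau-\tilde\tau$. Interchanging the pairs and reflecting if necessary, assume that $\tau\ge|\tilde\tau|$, so that $0\le d\le2\tau$.

Fix a large constant $C_3$. If $\tau^3\le C_3\epsilon$, the bound is immediate. Otherwise, alter $s$ and $V$ by $O(\epsilon/\tau)$ so that (A8) gives $\Delta_2=\tilde\Delta_2$ and $\Delta_3=\tilde\Delta_3$ exactly. Each expression in (A8) is $\tau$ times a polynomial, so $\Delta_4$ and $\Delta_5$ change by $O(\epsilon)$. Since $\epsilon/\tau<\tau^2/C_3$, inequality (A7) remains true with $\delta'=\delta/2$ when $C_3$ is large.

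Define
$$w=\tau s=\tilde\tau\tilde s,\qquad S=ws-\tau V=w\tilde s-\tilde\tau\tilde V,\qquad T=\tilde\Omega-\Omega,\qquad Q=wd+\tilde s\tilde V-sV .$$
The constraints on the fourth and fifth cumulants become
$$|wT|\le C\epsilon,\qquad|ST+6wQ|\le C\epsilon.\tag{A9}$$
The value $\tilde\tau=0$ is impossible, since it would give $w=0$ and then $\tau V=0$. Two cases remain.

*Case 1: $\tilde\tau>0$.* Put $\lambda=d/\tilde\tau\ge0$. The two expressions for $w$ and for $S$ give $\tilde s=(1+\lambda)s$ and $\tilde V=(1+\lambda)(V+\lambda s^2)$. Therefore
$$T=4\lambda V+\lambda(2+3\lambda)s^2+d(\tau+\tilde\tau),\qquad Q=s\tau d+\tilde s(\tilde V-V)+s\lambda V .$$
Each of $\tau d$, $\tilde V-V$ and $\lambda V$ lies in $[0,T]$, and $s,\tilde s$ are bounded. Thus $|Q|\le CT$. By (A9), $|wQ|\le C\epsilon$ and then $|ST|\le C\epsilon$. It follows that
$$\delta'\tau^4d\le\tau VT=(ws-S)T\le C\epsilon .$$
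Since $d\le\tau$, we obtain $d^5\le C\epsilon$.

*Case 2: $\tilde\tau<0$.* Put $\sigma=|s|+|\tilde s|$. Now $ws=|w||s|$ and $w\tilde s=-|w||\tilde s|$. The two expressions for $S$, together with (A7), give
$$|w|\sigma=\tau V+|\tilde\tau|\tilde V\ge|w|d+\delta'\tau^3 .$$
Hence $w\ne0$, $\sigma\ge d$ and $|w|\sigma\ge\delta'\tau^3$. The same expressions give $-|w||\tilde s|\le S\le|w||s|$. By (A9), $|ST|\le C\epsilon$ and then $|wQ|\le C\epsilon$. On the other hand, (A7) yields
$$-wQ=|w|(|s|V+|\tilde s|\tilde V)-w^2d\ \ge\ w^2(\sigma-d)+\delta'|w|(|s|^3+|\tilde s|^3)\ \ge\ \tfrac14\delta'|w|\sigma^3\ \ge\ \tfrac14\delta'^2\tau^3d^2 .$$
Since $d\le2\tau$, again $d^5\le C\epsilon$.

Thus $|u|\le C\epsilon^{1/5}$, and $r=5$. ∎

### A.6. *Proof of Theorem 5*

By Lemma A1, the event $\xi_n\le z_\alpha n^{-1/2}$ has probability at least $1-\alpha$. On this event, $D_n(\beta,\mu)\le z_\alpha n^{-1/2}$, so $\beta\in\mathcal C_\alpha$. Moreover, every $b\in\mathcal C_\alpha$ has some $\nu\in\mathcal H$ with $D(b,\nu)\le2z_\alpha n^{-1/2}$. Apply (A4), Lemma A3 or (A6), according to the class. The finitely many small values of $n$ are covered by $\|b-\beta\|\le2\kappa$. ∎

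## References

Bochnak, J., Coste, M. & Roy, M.-F. (1998). *Real Algebraic Geometry*. Berlin: Springer.

D'Haultfœuille, X. & Maurel, A. (2013). Another look at the identification at infinity of sample selection models. *Economet. Theory* **29**, 213–224.

Du, J.-H., Roeder, K. & Wasserman, L. (2025). Assumption-lean post-integrated inference with surrogate control outcomes. arXiv:2410.04996.

Gagnon-Bartsch, J. A. & Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. *Biostatistics* **13**, 539–552.

Gassiat, E., Le Corff, S. & Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303–323.

Gassiat, E. & Rousseau, J. (2016). Nonparametric finite translation hidden Markov models and extensions. *Bernoulli* **22**, 193–212.

Hardt, M. & Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. In *Proc. 47th ACM Symp. Theory of Computing*.

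Heinrich, P. & Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46**, 2844–2870.

Howard, S. R. & Pimentel, S. D. (2021). The uniform general signed rank test and its design sensitivity. *Biometrika* **108**, 381–396.

Huang, C. & Zhu, H. (2022). Functional hybrid factor regression model for handling heterogeneity in imaging studies. *Biometrika* **109**, 1133–1148.

Janzing, D., Sgouritsa, E., Stegle, O., Peters, J. & Schölkopf, B. (2011). Detecting low-complexity unobserved causes. In *Proc. 27th Conf. Uncertainty in Artificial Intelligence*. arXiv:1202.3737.

Johnson, W. E., Li, C. & Rabinovic, A. (2007). Adjusting batch effects in microarray expression data using empirical Bayes methods. *Biostatistics* **8**, 118–127.

Jun, S. J. & Zincenko, F. (2026). Sensitivity analysis for the average treatment effect under discrete unobserved confounders. arXiv:2606.22255.

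Kitamura, Y. & Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

Lee, S., Sun, W., Wright, F. A. & Zou, F. (2017). An improved and explicit surrogate variable analysis procedure by coefficient adjustment. *Biometrika* **104**, 303–316.

Leek, J. T. & Storey, J. D. (2007). Capturing heterogeneity in gene expression studies by surrogate variable analysis. *PLoS Genet.* **3**, e161.

Liu, A. & Moitra, A. (2021). Settling the robust learnability of mixtures of Gaussians. In *Proc. 53rd ACM Symp. Theory of Computing*.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. New York: Springer.

Saha, A., Bates, S. & Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Sun, Y., Zhang, N. R. & Owen, A. B. (2012). Multiple hypothesis testing adjusted for latent variables, with an application to the AGEMAP gene expression data. *Ann. Appl. Statist.* **6**, 1664–1688.

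Wang, J., Zhao, Q., Hastie, T. & Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* **45**, 1863–1894.

Wu, Y. & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.

Xu, G., Liu, H., Tong, L. & Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43**, 2982–2993.
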